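# A short convergence proof for the accelerated normal and skew-Hermitian splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract**

For positive definite linear systems, Toutounian and Hezari bounded the spectral radius of the two-parameter accelerated normal and skew-Hermitian splitting (ANSS) iteration and gave three conditions under which the bound is below one. We derive their theorem from one polynomial identity and two sign checks, without differentiation and without locating the maxima in the bound. The printed statement needs two corrections: missing squares must be restored, and at one endpoint the bound may equal one. Scalar examples show that both corrections are necessary.

**Keywords:** Positive definite matrix; Normal matrix; Skew-Hermitian matrix; Splitting iteration; Convergence region.

## 1 Introduction

Consider the linear system

$$Ax=b, \tag{1}$$

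where $A\in\mathbb C^{n\times n}$ is positive definite but not necessarily Hermitian. A splitting $A=N+S$, with $N$ normal and $S$ skew-Hermitian, and two shifts $\alpha\ge0$, $\beta>0$ define the iteration

$$\begin{cases}(\alpha I+N)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\beta I+S)x^{(k+1)}=(\beta I-N)x^{(k+\frac12)}+b,\end{cases}\qquad k=0,1,2,\dots \tag{2}$$

Bai, Golub and Ng [1] introduced the case where $N$ is Hermitian and $\alpha=\beta$, known as the HSS method, and proved convergence for every positive shift. They extended this to normal $N$ in [2]. Li, Huang and Liu [5] kept $N$ Hermitian and allowed unequal shifts. Yang, An and Wu [7] treated a preconditioned two-parameter version, and Greif and He [4] analysed the Hermitian case with $\alpha=0$.

Unequal shifts are also studied for monotone operators; see Briceño-Arias, Roldán and Taylor [3] and their references. The conditions in [3] use strong monotonicity and cocoercivity constants. They are related to condition (a) below, but these constants do not record the size of $S$, on which (b) and (c) depend.

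The general iteration (2) is the ANSS method of Toutounian and Hezari [6]. Their Theorem 2.1 bounds its spectral radius by a product $\delta(\alpha,\beta)$ of two maxima and lists three parameter ranges in which $\delta(\alpha,\beta)<1$. Their proof maximizes a rational function over a rectangle by means of three lemmas, each based on a derivative. It then distinguishes cases according to the position of $\beta$.

In this paper we compare the product with one separately for each eigenvalue of $N$ and each singular value of $S$. A factor $\alpha+\beta$ cancels and leaves a polynomial that is affine in $\beta$ and whose sign can be read off directly. The three maximization lemmas are then unnecessary, and so is the distinction between $\beta\le\alpha$ and $\beta>\alpha$ in condition (a).

Several ingredients come from earlier work. The similarity and norm estimate is the argument of [1, 2], also used in [6]. The factor $\alpha+\beta$ is cancelled in [6, (20)–(22)], after the extreme points have been found. As we recall it, the convergence region in [7] is described by values of the same polynomial at extreme real eigenvalues and singular values. For $\alpha=0$ and Hermitian $N$, denominators are cleared eigenvalue by eigenvalue in [4, Theorem 2.3]. Our contribution is to make the cancellation first and in general, and to obtain all three conditions from it.

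Section 2 contains the proof. Section 3 gives the examples that force two corrections to the statement in [6], and Section 4 concludes.

## 2 The ANSS Method

We call $A$ positive definite if $\operatorname{Re}(x^*Ax)>0$ for all $x\ne0$. If $Nx=\lambda x$ with $\|x\|_2=1$, then $\operatorname{Re}\lambda=\operatorname{Re}(x^*Ax)>0$, because $x^*Sx$ is purely imaginary. The eigenvalues of $S$ are purely imaginary as well. Hence $\alpha I+N$ and $\beta I+S$ are invertible, and (2) has the iteration matrix

$$M(\alpha,\beta)=(\beta I+S)^{-1}(\beta I-N)(\alpha I+N)^{-1}(\alpha I-S).$$

The iterates converge to the solution of (1) from every starting vector exactly when $\rho(M(\alpha,\beta))<1$. We need one identity.

**Lemma 2.1.** *Let $\alpha\ge0$, $\beta>0$, $\gamma>0$ and $\eta,\sigma\in\mathbb R$, and put*

$$R(\gamma,\eta,\sigma)=\frac{(\alpha^2+\sigma^2)\,[(\beta-\gamma)^2+\eta^2]}{(\beta^2+\sigma^2)\,[(\alpha+\gamma)^2+\eta^2]}.$$

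*Then $1-R(\gamma,\eta,\sigma)$ has the same sign as*

$$F(\gamma,\eta,\sigma)=(\beta-\alpha)(\gamma^2+\eta^2)+2\alpha\beta\gamma+(\alpha+2\gamma-\beta)\sigma^2. \tag{3}$$

*Proof.* The denominator of $R$ is positive. Subtracting the numerator from it gives

$$\big[\beta^2(\alpha+\gamma)^2-\alpha^2(\beta-\gamma)^2\big]+\big[\beta^2-\alpha^2\big]\eta^2+\big[(\alpha+\gamma)^2-(\beta-\gamma)^2\big]\sigma^2 .$$

Each bracket is a difference of two squares. They equal $\alpha+\beta$ times, respectively, $(\beta-\alpha)\gamma^2+2\alpha\beta\gamma$, $\ \beta-\alpha$ and $\alpha+2\gamma-\beta$. So the whole expression is $(\alpha+\beta)F$. □

The next result is Theorem 2.1 of [6], with the corrections explained in Section 3.

**Theorem 2.1.** *Let $A=N+S\in\mathbb C^{n\times n}$ be positive definite, with $N$ normal and $S$ skew-Hermitian, and let $\alpha\ge0$, $\beta>0$. Write $\lambda(N)$ for the spectrum of $N$ and $\sigma(S)$ for the set of singular values of $S$. Then*

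$$\rho(M(\alpha,\beta))\le\delta(\alpha,\beta):=\max_{\sigma\in\sigma(S)}\sqrt{\frac{\alpha^2+\sigma^2}{\beta^2+\sigma^2}}\;\max_{\gamma+i\eta\in\lambda(N)}\sqrt{\frac{(\beta-\gamma)^2+\eta^2}{(\alpha+\gamma)^2+\eta^2}}. \tag{4}$$

*Suppose that all $\gamma+i\eta\in\lambda(N)$ and $\sigma\in\sigma(S)$ satisfy*

$$0<\gamma_{\min}\le\gamma\le\gamma_{\max},\qquad 0\le\eta_{\min}\le|\eta|\le\eta_{\max},\qquad \sigma\le\sigma_{\max}, \tag{5}$$

*and put $D=\gamma_{\min}^2+\eta_{\min}^2+2\alpha\gamma_{\min}-\sigma_{\max}^2$. Then each of the following conditions implies $\delta(\alpha,\beta)<1$:*

*(a)* $\displaystyle\max_{\gamma\in\{\gamma_{\min},\gamma_{\max}\}}\frac{\alpha(\gamma^2+\eta_{\max}^2)}{2\alpha\gamma+\gamma^2+\eta_{\max}^2}<\beta\le\alpha+2\gamma_{\min}$;

*(b)* $D\ge0$ *and* $\alpha+2\gamma_{\min}<\beta$;

*(c)* $D\ne0$ *and* $\displaystyle\alpha+2\gamma_{\min}<\beta<\beta_*:=\frac{\alpha(\gamma_{\min}^2+\eta_{\min}^2-\sigma_{\max}^2)-2\gamma_{\min}\sigma_{\max}^2}{D}$.

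*If $\beta=\beta_*$ is admitted in (c), then $\delta(\alpha,\beta)\le1$.*

*Proof.* Conjugation by $\beta I+S$ turns $M(\alpha,\beta)$ into the product of

$$(\beta I-N)(\alpha I+N)^{-1}\qquad\text{and}\qquad(\alpha I-S)(\beta I+S)^{-1}.$$

Each factor is a rational function of a normal matrix, so its 2-norm is the largest modulus of its eigenvalues. The eigenvalues of $S$ are purely imaginary, and their moduli are its singular values. The two norms are therefore the two maxima in (4), and (4) follows.

Now $\delta(\alpha,\beta)^2$ is the largest of the finitely many numbers $R(\gamma,\eta,\sigma)$ with $\gamma+i\eta\in\lambda(N)$ and $\sigma\in\sigma(S)$. Fix such a triple. By Lemma 2.1, it is enough to show that $F(\gamma,\eta,\sigma)>0$, or that $F(\gamma,\eta,\sigma)\ge0$ for the last assertion.

*Condition (a).* The last term of (3) is nonnegative, so

$$F(\gamma,\eta,\sigma)\ge\gamma\,\ell\big(\gamma+\eta^2/\gamma\big),\qquad\text{where }\ \ell(t)=(\beta-\alpha)t+2\alpha\beta.$$

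Since $x\mapsto x+\eta_{\max}^2/x$ is convex for $x>0$,

$$0<\gamma+\frac{\eta^2}{\gamma}\le T:=\max\left\{\gamma_{\min}+\frac{\eta_{\max}^2}{\gamma_{\min}},\ \gamma_{\max}+\frac{\eta_{\max}^2}{\gamma_{\max}}\right\}.$$

The left inequality in (a) gives $\alpha T/(2\alpha+T)<\beta$, that is, $\ell(T)>0$. As $\ell$ is affine and $\ell(0)\ge0$, it is positive on $(0,T]$. Thus $F(\gamma,\eta,\sigma)>0$.

*Conditions (b) and (c).* Here $\beta>\alpha$, so (3) is nondecreasing in $\gamma>0$ and in $|\eta|$. At $\gamma=\gamma_{\min}$ the coefficient of $\sigma^2$ is negative. Hence

$$\begin{aligned}F(\gamma,\eta,\sigma)&\ge F(\gamma_{\min},\eta_{\min},\sigma)\\&\ge F(\gamma_{\min},\eta_{\min},\sigma_{\max})=(\beta-\alpha)D+2\gamma_{\min}(\alpha^2+\sigma_{\max}^2).\end{aligned} \tag{6}$$

Under (b), both summands on the right are nonnegative. The first is positive if $\sigma_{\max}=0$, and the second is positive otherwise.

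Under (c), we have $\alpha<\beta_*=\alpha-2\gamma_{\min}(\alpha^2+\sigma_{\max}^2)/D$, which forces $D<0$. The right side of (6) equals $D(\beta-\beta_*)$. This is positive for $\beta<\beta_*$ and zero for $\beta=\beta_*$. □

The same polynomial shows that no further parameters can be admitted on the basis of the bounds (5) alone. For $n=1$ we have $\rho(M(\alpha,\beta))=\delta(\alpha,\beta)$. Suppose that (a), (b) and (c) all fail.

- If $\beta\le\alpha+2\gamma_{\min}$, then $F(\gamma,\eta_{\max},0)\le0$ for some $\gamma\in\{\gamma_{\min},\gamma_{\max}\}$. Take $N=\gamma+i\eta_{\max}$ and $S=0$.
- If $\beta>\alpha+2\gamma_{\min}$, then $D<0$ and $\beta\ge\beta_*$, so $F(\gamma_{\min},\eta_{\min},\sigma_{\max})=D(\beta-\beta_*)\le0$. Take $N=\gamma_{\min}+i\eta_{\min}$ and $S=i\sigma_{\max}$.

In both cases $N+S$ is positive definite, (5) holds, and $\rho(M(\alpha,\beta))\ge1$ by Lemma 2.1.

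## 3 Numerical Examples

The bound (4) and condition (a) are exactly those of [6]. Conditions (b) and (c) are not sufficient as printed there, as two examples with $n=1$ show.

**Example 3.1.** In place of $D\ge0$, the printed condition (b) requires

$$\sigma_{\max}\le\sqrt{\gamma_{\min}+\eta_{\min}+2\gamma_{\min}\alpha},$$

with no squares on $\gamma_{\min}$ and $\eta_{\min}$. The data $N=\frac14$, $S=\frac i2$, $\alpha=0$, $\beta=1$ satisfy this inequality and $\beta>\alpha+2\gamma_{\min}$. Nevertheless,

$$\rho(M(0,1))=\delta(0,1)=\frac{1/2}{\sqrt5/2}\cdot\frac{3/4}{1/4}=\frac3{\sqrt5}>1.$$

This is evidently a misprint, since the squares are present in item (iv) of the proof in [6]. The same misprint occurs in the side condition of the printed (c). It is harmless there, because our (c) assumes only that $\beta_*$ is defined.

**Example 3.2.** The printed condition (c) asserts $\delta(\alpha,\beta)<1$ also at $\beta=\beta_*$. For $N=1$, $S=2i$ and $\alpha=0$ we get $D=-3$ and $\beta_*=\frac83>2=\alpha+2\gamma_{\min}$, while

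$$\rho\big(M(0,\tfrac83)\big)=\delta(0,\tfrac83)=\frac{2}{10/3}\cdot\frac53=1.$$

So only $\delta(\alpha,\beta)\le1$ can be claimed at this endpoint. That is also the conclusion reached in item (v) of the proof in [6].

## 4 Conclusion

For a positive definite matrix with a normal and skew-Hermitian splitting, and shifts $\alpha\ge0$, $\beta>0$, the ANSS bound $\delta(\alpha,\beta)$ is below one exactly when the polynomial (3) is positive for every eigenvalue of $N$ and every singular value of $S$. Two sign checks then give the convergence theorem of Toutounian and Hezari, with its misprint and its endpoint corrected. The resulting parameter region is the largest on which the bounds (5) alone guarantee convergence.

## References

1. Bai, Z.-Z., Golub, G.H. and Ng, M.K., *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., **24** (2003) 603–626.
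2. Bai, Z.-Z., Golub, G.H. and Ng, M.K., *On successive-overrelaxation acceleration of the Hermitian and skew-Hermitian splitting iterations*, Numer. Linear Algebra Appl., **14** (2007) 319–335.
3. Briceño-Arias, L., Roldán, F. and Taylor, A., *Douglas–Rachford algorithm with relaxed resolvents: convergence and tight linear rates*, arXiv:2611.21377 (2026).
4. Greif, C. and He, Y., *HSS(0): an improved Hermitian/skew-Hermitian splitting iteration*, arXiv:2109.13327 (2021).
5. Li, L., Huang, T.-Z. and Liu, X.-P., *Asymmetric Hermitian and skew-Hermitian splitting methods for positive definite linear systems*, Comput. Math. Appl., **54** (2007) 147–159.
6. Toutounian, F. and Hezari, D., *Accelerated normal and skew-Hermitian splitting methods for positive definite linear systems*, Iranian J. Numer. Anal. Optim., **3** (2013), no. 1, 31–44.
7. Yang, A.-L., An, J. and Wu, Y.-J., *A generalized preconditioned HSS method for non-Hermitian positive definite linear systems*, Appl. Math. Comput., **216** (2010) 1715–1722.
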